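# Discovering State Abstractions for Markov Games from Bellman Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of discovering a state abstraction for a two-player zero-sum Markov game (TZMG). Aggregating states with similar minimax values approximately preserves equilibria, but applying this criterion seems to require solving the game first. We ask what is gained from knowing only that an abstraction with $M$ states exists. Cost is measured in Bellman backups, that is, black-box evaluations of the Bellman operator at one state. Let $H=1/(1-\gamma)$ be the horizon.

First, we construct games with an exact $M$-state abstraction on which every randomized backup algorithm needs $\Omega(n)$ backups per state, where $n=\min\{H,2^{M/60}\}$. This holds even for estimating one value, or halving the state space, with constant accuracy. These games have $\tilde O(n^2)$ states and exponentially large action sets. Once the abstraction is given, $\mathrm{poly}(M,\log H)$ backups in total solve them.

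Second, we give a deterministic algorithm that uses $(O(\log(H/\eta)))^M$ backups per state, however large the game is. If an $\epsilon$-approximate $M$-state abstraction exists, it recovers the values and an $M$-state aggregation with error $O(\epsilon H+\eta)$.

## 1 Introduction

Two-player zero-sum Markov games (TZMGs) are the standard model of competitive multi-agent reinforcement learning (Shapley 1953; Littman 1994). Their state spaces are often large, and value iteration updates every state about $H=1/(1-\gamma)$ times. State abstraction aims to avoid this cost by solving a smaller game.

For Markov decision processes (MDPs), Abel, Hershkowitz, and Littman (2016) showed that states with similar optimal Q-values can be aggregated with little loss. Ishibashi, Abe, and Iwasaki (2025) proved the corresponding result for TZMGs. The criterion refers to the solution of the ground game, however, and their experiments solve that game before abstracting it. They leave the efficient discovery of abstractions as an open problem.

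This paper addresses that problem for algorithms that access the game through its Bellman operator. Examples are value iteration, its asynchronous and accelerated variants, and value iteration with adaptive aggregation. The algorithm is told that an abstraction with $M$ states exists, but not which one.

First, we show that discovery can cost exponentially more than solving the abstract game (Theorem 1). There are games with an exact abstraction of $O(\log H)$ states on which no backup algorithm improves on value iteration by more than a logarithmic factor. Second, we show that smaller hidden abstractions always help (Theorem 2). For fixed $M$, polylogarithmically many backups per state suffice. For exact abstractions and constant accuracy, the worst-case number of backups per state is therefore
$$H^{o(1)}\ \text{ if } M=o\!\left(\frac{\log H}{\log\log H}\right),\qquad H^{\Omega(1)}\ \text{ if } M=\Omega(\log H).$$
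Finally, we observe that the dependence on $M$ becomes polynomial if either the exact aggregation or its abstract game is supplied.

The two bounds differ by a factor $\log\log H$ in the exponent. The lower bound uses exponentially large action sets and does not apply to algorithms that inspect the transition table.

**Related Literature.** Criteria for aggregation in MDPs are compared by Li, Walsh, and Littman (2006). Tsitsiklis and Van Roy (1996) obtain value error $\epsilon H$ when the aggregation is given. Our algorithm attains this error, up to an additive $\eta$, without the aggregation. Adaptive methods regroup states during the computation (Bertsekas and Castañon 1989; Chatterjee, de Alfaro, and Roy 2011; Chen et al. 2021). To our knowledge, their analyses do not bound the work in terms of the size of a hidden abstraction.

Another line of work solves games with no abstraction. Hansen et al. (2011) use recursive bisection, which takes polynomial time for a fixed number of states. Chen, Li, and Yannakakis (2024) find fixed points of $\ell_\infty$-contractions with polynomially many queries, and Soleymani and Farina (2026) do so in quasipolynomial time. Ibsen-Jensen (2026) approximates the values of concurrent stochastic games in polynomial time. These results do not give a cost per state that is independent of the number of states.

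Goyal and Grand-Clément (2023) use a chain of states to show that value iteration is optimal among methods satisfying a linear span condition. Hiding a chain at random is a standard device for oracle lower bounds (Nemirovski 1994). Such a chain has as many distinct values as links, so it has no small exact abstraction. The new step in our lower bound is to realize $n$ links with $O(\log n)$ values. Our algorithm adapts recursive bisection to unknown classes of states. Its removal loop and budget parameter resemble those of the parity game algorithms of Zielonka (1998) and Parys (2019).

## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Markov Games

A TZMG $\langle\mathcal S,\mathcal A_1,\mathcal A_2,P,R,\gamma\rangle$ has finite state and action sets and a discount factor $\gamma\in[0,1)$. When the action profile $\boldsymbol a\in\mathcal A=\mathcal A_1\times\mathcal A_2$ is played at $s$, player 2 pays $R(s,\boldsymbol a)\in[0,1]$ to player 1. The next state is then drawn from $P(\cdot|s,\boldsymbol a)$. For policies $\pi_i:\mathcal S\to\Delta(\mathcal A_i)$, let $V^{\pi_1,\pi_2}(s)$ be the expected discounted payment from $s$.

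Inequalities between vectors in $\mathbb R^{\mathcal S}$ are coordinatewise, and scalars are identified with constant vectors. We write $\max V$ and $\min V$ for the extreme entries of $V$.

### 2.2 Nash Equilibrium

The duality gap of a profile $\boldsymbol\pi=(\pi_1,\pi_2)$ is
$$\mathrm{GAP}(\boldsymbol\pi)=\max_{s,\pi_1',\pi_2'}\left(V^{\pi_1',\pi_2}(s)-V^{\pi_1,\pi_2'}(s)\right).$$
Nash equilibria are the profiles with gap zero. They exist and share one value function $V^*\in[0,H]^{\mathcal S}$ (Shapley 1953).

### 2.3 Bellman Backups

For $V\in\mathbb R^{\mathcal S}$, define
$$Q_V(s,\boldsymbol a)=R(s,\boldsymbol a)+\gamma\sum_{s'}P(s'|s,\boldsymbol a)V(s'),\qquad FV(s)=\mathrm{val}\,Q_V(s,\cdot),$$
where $\mathrm{val}$ is the value of a matrix game. The Bellman operator $F$ satisfies
$$V\le V'\ \Rightarrow\ FV\le FV',\qquad F(V+c)=FV+\gamma c\quad(c\in\mathbb R).\tag{1}$$
Its unique fixed point is $V^*$ (Shapley 1953), and we put $Q^*=Q_{V^*}$.

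We call $x$ a *lower certificate* if $x\le Fx$, and $y$ an *upper certificate* if $Fy\le y$. Iterating $F$ shows that such vectors satisfy $x\le V^*\le y$.

A *backup* takes any pair $(V,s)$ and returns $FV(s)$ exactly. A *sweep* consists of one backup at every state. A *backup algorithm* knows $\mathcal S$ and $\gamma$ and learns about the game only through backups. It may be adaptive and randomized, and its other computations are free. Value iteration reaches accuracy $\eta$ in $\lceil H\ln(H/\eta)\rceil$ sweeps.

## 3 State Abstraction

An aggregation function $\phi:\mathcal S\to\mathcal S_A$ defines an abstract TZMG on $\mathcal S_A$ by averaging rewards and transitions within each block $\phi^{-1}(s_A)$. We use the criterion of Ishibashi, Abe, and Iwasaki (2025), but assume only that some small aggregation meets it.

**Assumption 1.** There exists $\phi:\mathcal S\to\mathcal S_A$ with $|\mathcal S_A|\le M$ such that
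$$\phi(s_1)=\phi(s_2)\ \Rightarrow\ \forall\boldsymbol a\in\mathcal A,\ \ |Q^*(s_1,\boldsymbol a)-Q^*(s_2,\boldsymbol a)|\le\epsilon.\tag{2}$$

The abstraction is *exact* if $\epsilon=0$. Their Theorem 1 states that, under (2), an equilibrium of the abstract game has duality gap at most $12\epsilon H^3$ in the ground game.

We call $\phi$ *$\epsilon$-value-preserving* if $V^*$ varies by at most $\epsilon$ on each block. Condition (2) implies this, because $\mathrm{val}$ is 1-Lipschitz in the maximum norm. Our lower bound assumes the stronger property (2) and asks the algorithm only for the weaker one.

## 4 Hardness of Discovery

### 4.1 Lower Bound on the Number of Backups

**Theorem 1.** *Let $n\ge8$ be a power of two, and suppose that $H\ge4n$ and $M\ge60\log_2n+2$. There are a state space $\mathcal S$ of size $\Theta(n^2\log n)$, a state $s_0$, and a distribution over TZMGs on $\mathcal S$ with horizon $H$ such that the following holds. Every game in the support satisfies Assumption 1 with $\epsilon=0$. Every backup algorithm that makes at most $n|\mathcal S|/65$ backups succeeds with probability at most $3/5$ at each of these tasks:*

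1. *estimating $V^*(s_0)$ to within $1/40$;*
2. *finding a $1/20$-value-preserving aggregation with at most $|\mathcal S|/2$ blocks.*

For large $H$ and $M$, the largest admissible $n$ gives $\Omega(\min\{H,2^{M/60}\})$ backups per state. In particular, no backup algorithm achieves $|\mathcal S|\cdot\mathrm{poly}(M,\log H,\log|\mathcal S|)$ backups on all games.

The hard game contains a hidden chain of $n$ layers, which an algorithm must uncover one at a time. Each layer is spread over $n$ consecutive nominal values. Only the states whose nominal values lie in $O(\log n)$ random residue classes actually have these values. Layers interact through order statistics, and this keeps the residues hidden until the whole chain is uncovered.

### 4.2 Proofs for Theorem 1

**Construction.** Put $K=20\log_2n$ and $m=64nK$. The state space consists of $n$ columns of $m$ states each, together with a set $Z\ni s_0$ of $nm+1$ further states. Columns are indexed by $u\in\{n+1,\dots,2n\}$, and $u(s)$ is the column of $s$. We draw the following data independently.

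- Each state outside $Z$ joins each of the layers $S_1,\dots,S_n$ with probability $1/(8n)$, and otherwise joins $S_0$. These sets partition $\mathcal S\setminus Z$.
- Residues $r_1,\dots,r_K$ are uniform modulo $n$.
- Each $z\in Z$ receives a uniform bit $b_z$.

Let $D_0=0$ and $D_t=4n-t$ for $1\le t\le n$. The *nominal value* of $s\in S_t$ is $u(s)-D_t$. The state is *marked* if its nominal value is congruent to some $r_j$ modulo $n$. Define
$$x(s)=\begin{cases}u(s)-D_t&s\in S_t\text{ is marked},\\0&s\in S_t\text{ is unmarked},\\-2nb_s&s\in Z.\end{cases}$$
Nominal values lie in $[n+1,2n]$ on $S_0$ and in $[-3n+2,-n]$ on the other layers. Thus $x$ takes at most $K+2K+2\le M$ distinct values.

For $V\in\mathbb R^{\mathcal S}$, we define three order statistics.

- $c_u(V)$ is the $(m/2)$-th largest of the numbers $V(s)-u$ in column $u$.
- $\rho(V)$ is the $(n/2)$-th largest of the numbers $c_u(V)$.
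- For $t\ge1$, $\rho_t(V)$ is the $(n/4)$-th largest, over $u$, of $\max\{V(s)-u:s\in S_t,\ u(s)=u\}$, where $\max\emptyset=-\infty$.

Now let
$$G_0V(s)=\begin{cases}u(s)+\gamma\rho(V)&s\in S_0,\\ \gamma\rho(V)&s\in S_1\cup Z,\\ \max\{\gamma\rho(V),\ u(s)+\gamma\min\{\rho(V),\rho_{t-1}(V)\}\}&s\in S_t,\ t\ge2.\end{cases}\tag{3}$$
This operator does not depend on the residues or the bits. We plant $x$ as a fixed point by clamping $G_0$ between two envelopes, as in Lipschitz extension (McShane 1934):
$$GV(s)=\mathrm{median}\{x(s)+\gamma\min(V-x),\ \ G_0V(s),\ \ x(s)+\gamma\max(V-x)\}.\tag{4}$$
Clearly $Gx=x$.

**Proof of Theorem 1.** The first lemma turns $G$ into a game. Its proof is in Appendix A.

**Lemma 1.** *For every outcome of the random data, there is a TZMG with*
$$FV=\frac12+\frac{G(30nV)}{30n},\qquad V^*=\frac H2+\frac{x}{30n},$$
*in which $Q^*(s,\boldsymbol a)-V^*(s)$ does not depend on $s$.*

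The level sets of $x$ therefore form an exact abstraction with at most $M$ states. A backup of $F$ is equivalent to an evaluation of $GV(s)$, so we let the algorithm query $G$.

The number of queries is at most $n(2nm+1)/65\le n^2m/32$. Divide them into consecutive phases $j=1,\dots,n$ of at most $nm/32$ queries each. In the *ideal run*, a query $(V,s)$ in phase $j$ receives the answer
$$\begin{cases}G_0V(s)&s\in Z\cup S_1\cup\dots\cup S_j,\\u(s)+\gamma\rho(V)&\text{otherwise}.\end{cases}\tag{5}$$
The ideal run is determined by the layers and the algorithm's random choices. The next two lemmas compare it with the real run.

**Lemma 2.** *We have $GV=G_0V$ whenever $\rho_n(V)\ge\rho(V)$ and*
$$\min(V-x)\le\rho(V),\qquad\max(V-x)\ge\rho_t(V)+D_t\quad(1\le t\le n).\tag{6}$$

**Lemma 3.** *With probability at least $9/10$, for every phase $j$, every query $(V,s)$ in phase $j$ of the ideal run satisfies (6) and*
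$$\rho_t(V)\ge\rho(V)\qquad(j\le t\le n).\tag{7}$$

Suppose that the event of Lemma 3 occurs, and consider a query $(V,s)$ in phase $j$. If $s\in S_t$ with $t>j$, then (3) and (7) give $G_0V(s)=u(s)+\gamma\rho(V)$. Thus (5) equals $G_0V(s)$ in all cases, and it equals $GV(s)$ by Lemma 2. By induction on the queries, the real and ideal runs coincide.

The output of the ideal run is independent of the bits $b_z$. The two possible values of $V^*(z)$ differ by $1/15$, so this output solves the first task with probability at most $1/2$.

Since $|Z|>|\mathcal S|/2$, an aggregation with at most $|\mathcal S|/2$ blocks merges two states of $Z$. Their bits differ with probability $1/2$. Hence the ideal run also solves the second task with probability at most $1/2$. In either task, the real run succeeds with probability at most $1/2+1/10$. ∎

**Proof of Lemma 2.** We drop the argument $V$ from $\rho$ and $\rho_t$ and show that $G_0V$ lies between the envelopes in (4).

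For the lower envelope, note that $x(s)\le u(s)$ on $S_0$ and $x(s)\le0$ elsewhere. By (3) and (6),
$$G_0V(s)\ge x(s)+\gamma\rho\ge x(s)+\gamma\min(V-x).$$

For the upper envelope, write $\mu=\max(V-x)$. We have $\mu\ge\rho_n+D_n\ge\rho+3n$. Since $1-\gamma\le1/(4n)$,
$$x(s)+\gamma\mu\ge x(s)+\gamma\rho+3n-1.$$
On $S_0$, the right side is at least $u(s)+\gamma\rho$, because $x(s)\ge0$ and $u(s)\le2n$. Elsewhere it is at least $\gamma\rho$, because $x(s)\ge-3n+2$.

It remains to bound the second term of the maximum in (3) for $s\in S_t$ with $t\ge2$. We have $\gamma D_{t-1}\ge D_{t-1}-1=D_t$ and $x(s)\ge u(s)-D_t$. By (6),
$$u(s)+\gamma\rho_{t-1}\le u(s)-\gamma D_{t-1}+\gamma\mu\le u(s)-D_t+\gamma\mu\le x(s)+\gamma\mu.\qquad∎$$

**Proof of Lemma 3.** Since $n\ge8$, we have $K\le8n$. There are therefore at most $2n^3K\le16n^4$ queries. We also have $e^{-K}\le n^{-20}$ and $(3/4)^K\le n^{-8}$.

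*Column sizes.* The number of states outside $S_0$ in a column is binomial with mean $m/8$. By the Chernoff bound, it exceeds $m/4$ with probability at most $e^{-m/24}\le e^{-K}$. Let $\mathcal E$ be the event that this happens in no column.

*Condition (7).* Consider the moment just before a query $(V,s)$ in phase $j$ is answered. Condition on the algorithm's random choices, on $S_1,\dots,S_{j-1}$, and on whether each state already queried in phase $j$ belongs to $S_j$. By (3) and (5), this information determines all earlier answers, and hence $V$.

Call a column state *fresh* if it lies outside $S_1\cup\dots\cup S_{j-1}$ and has not been queried in phase $j$. The only information revealed about a fresh state is that it avoids these $j-1$ layers. Thus the layers of fresh states are conditionally independent, and each equals a given $t\ge j$ with probability at least $1/(8n)$.

Fix $t\ge j$ and a column $u$ that has at least $m/8$ fresh states $s'$ with $V(s')-u\ge c_u(V)$. The conditional probability that none of them lies in $S_t$ is at most
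$$\left(1-\frac1{8n}\right)^{m/8}\le e^{-K}.$$
Over all queries, layers, and columns, such a miss has probability at most $16n^6e^{-K}$.

Suppose that $\mathcal E$ holds and no miss occurs. At least $n/2$ columns have $c_u(V)\ge\rho(V)$. At most $n/4$ columns have received more than $m/8$ queries in the current phase. Discarding the latter leaves at least $n/4$ columns. Each of them has at least $m/2-m/4-m/8=m/8$ fresh states with $V(s')-u\ge c_u(V)$. Each therefore contains a state of $S_t$ with $V(s')-u\ge\rho(V)$, which proves (7).

*Condition (6).* Now condition on the algorithm's random choices and on all layers, and assume $\mathcal E$. All queries of the ideal run are then fixed, while the residues remain independent and uniform.

Fix a queried vector $V$ and $t\ge1$ with $\rho_t(V)>-\infty$. At least $n/4$ columns contain a state $s'\in S_t$ with $V(s')-u(s')\ge\rho_t(V)$. States of $S_t$ in different columns have different nominal values modulo $n$. So one of these states is marked, except with probability $(3/4)^K$ at most. For that state,
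$$V(s')-x(s')=V(s')-u(s')+D_t\ge\rho_t(V)+D_t.$$

Similarly, at least $n/2$ columns have $c_u(V)\le\rho(V)$. Each of them has at least $m/2$ states with $V(s')-u\le\rho(V)$, and by $\mathcal E$ one of these lies in $S_0$. Except with probability $2^{-K}$ at most, some such state is marked. This gives $\min(V-x)\le\rho(V)$.

Altogether, the failure probability is at most
$$n\cdot n^{-20}+16n^6\cdot n^{-20}+16n^4(n+1)n^{-8}<\frac1{10}.\qquad∎$$

## 5 Discovery Based on Bisection

### 5.1 Upper Bound on the Number of Backups

This section shows that a cost exponential in $M$ suffices. Fix $\eta\in(0,1]$ and put
$$\kappa=\eta/H,\qquad B=\lceil\log_2(H^2/\eta)\rceil+1,\qquad\tilde FX=F(\kappa X)/\kappa.$$
The rescaled operator $\tilde F$ also satisfies (1).

Algorithm 1 determines one binary digit of every state's estimate at a time. It first sets the digit to one at all states, and then resets it wherever a test fails. The test calls the algorithm with one fewer unknown value.

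> **Algorithm 1:** $\mathrm{Refine}(L,i,k)$
>
> **Require:** a vector $L$ whose entries are multiples of $2^i$
>
> 1. If $i=0$ or $k=0$, return $L$.
> 2. Set $h\leftarrow2^{i-1}$ and $C\leftarrow\mathcal S$.
> 3. Repeat $M$ times:
>    - $W\leftarrow L+h\mathbf 1_C$
>    - $X\leftarrow\mathrm{Refine}(W,i-1,k-1)$
>    - $C\leftarrow\{s\in C:\tilde FX(s)\ge W(s)\}$
> 4. Return $\mathrm{Refine}(L+h\mathbf 1_C,\ i-1,\ k)$.

**Theorem 2.** *For every TZMG and every $M\ge1$, computing $\hat V=\kappa\cdot\mathrm{Refine}(0,B,M)$ takes at most $(eB)^M$ sweeps. Moreover,*
$$x-\eta\le\hat V\le y+\eta$$
*for every lower certificate $x$ and every upper certificate $y$ that each take at most $M$ distinct values.*

The theorem makes no assumption on the game. A single run matches the bounds certified by all partitions into $M$ blocks. Under Assumption 1, it has the following consequence.

**Corollary 1.** *Suppose that Assumption 1 holds with known $M$ and $\epsilon$, and let $\xi=\epsilon H+\eta$.*

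1. *We have $\|\hat V-V^*\|_\infty\le\xi$. From $\hat V$ we obtain an $8\xi$-value-preserving aggregation with at most $M$ blocks.*
2. *If we also read the matrices $Q_{\hat V}(s,\cdot)$ once, we obtain an aggregation with at most $M$ blocks that satisfies (2) with $8\xi$ in place of $\epsilon$. We also obtain a ground profile $\hat{\boldsymbol\pi}$ with $\mathrm{GAP}(\hat{\boldsymbol\pi})\le4\gamma H\xi$.*

Algorithm 1 needs only $O(|\mathcal S|)$ additions and comparisons per sweep. It therefore does not rely on the free computation allowed to backup algorithms.

### 5.2 Proofs for Theorem 2

**Proof of Theorem 2.** Let $T(i,k)$ be the number of sweeps in a call with parameters $i$ and $k$. It is zero if $i=0$ or $k=0$. Otherwise,
$$T(i,k)=M\,(T(i-1,k-1)+1)+T(i-1,k).$$
Pascal's rule gives $T(i,k)+1=\sum_{j=0}^kM^j\binom ij$. Hence
$$T(B,M)\le\sum_{j=0}^M\frac{(MB)^j}{j!}\le(eB)^M.$$

Correctness rests on two lemmas. In both, the entries of $L$ are multiples of $2^i$.

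**Lemma 4.** *Let $x\in\mathbb Z^{\mathcal S}$ satisfy $x\le\tilde Fx$ and $x<L+2^i$. If $x$ takes at most $k$ distinct values on $\{s:x(s)>L(s)\}$, then $x\le\mathrm{Refine}(L,i,k)$.*

**Lemma 5.** *Let $y$ satisfy $\tilde Fy\le y$ and $L\le y$. If $y$ takes at most $M$ distinct values, then $\mathrm{Refine}(L,i,k)\le y$.*

Given certificates $x$ and $y$ as in the theorem, let
$$\tilde x=\lceil(x-\eta)/\kappa\rceil,\qquad\tilde y=\lfloor(y+\eta)/\kappa\rfloor.$$
Rounding does not increase the number of distinct values. Since $\kappa=(1-\gamma)\eta$, property (1) gives
$$F(\kappa\tilde x)\ge x-\gamma\eta=x-\eta+\kappa\ge\kappa\tilde x,\qquad F(\kappa\tilde y)\le y+\gamma\eta=y+\eta-\kappa\le\kappa\tilde y.$$
Thus $\tilde x\le\tilde F\tilde x$ and $\tilde F\tilde y\le\tilde y$. It follows that $\tilde x\le V^*/\kappa\le\tilde y$, so $\tilde x<2^B$ and $\tilde y\ge0$. Lemmas 4 and 5 now give
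$$x-\eta\le\kappa\tilde x\le\hat V\le\kappa\tilde y\le y+\eta.\qquad∎$$

**Proof of Lemma 4.** We use induction on $i$. If $i=0$ or $k=0$, the hypotheses imply $x\le L$. Otherwise, let $C^*=\{s:x(s)\ge L(s)+h\}$. We claim that $C^*\subseteq C$ throughout the loop.

This holds initially. Suppose that it holds at the start of a repetition, so that $x<W+h$. Fix $s\in C^*$, and put $\delta=x(s)-W(s)\ge0$ and $x'=x-\delta$. By (1), we have $x'\le\tilde Fx'$. We also have $x'<W+h$.

Let $s'$ be any state with $x(s')=x(s)$. Then $W(s')+h>x(s)\ge W(s)$. Both $W(s')$ and $W(s)$ are multiples of $h$, so $W(s')\ge W(s)=x'(s')$. Therefore
$$\{s':x'(s')>W(s')\}\subseteq\{s':x(s')>L(s'),\ x(s')\ne x(s)\}.$$
Since $x(s)>L(s)$, the vector $x'$ takes at most $k-1$ values on this set. The induction hypothesis gives $X\ge x'$. Hence $\tilde FX(s)\ge x'(s)=W(s)$, and $s$ stays in $C$. This proves the claim.

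After the loop, the vector $W=L+h\mathbf 1_C$ satisfies $W\ge L$ and $x<W+h$. The induction hypothesis applies to the final call. ∎

**Proof of Lemma 5.** We again use induction on $i$. The cases $i=0$ and $k=0$ are immediate.

Consider a repetition in which $\delta=\max(W-y)$ is positive. The vector $y+\delta$ dominates $W$, takes at most $M$ values, and satisfies $\tilde F(y+\delta)\le y+\delta$. The induction hypothesis gives $X\le y+\delta$, so
$$\tilde FX\le y+\gamma\delta<y+\delta.$$
Every state with $W(s)-y(s)=\delta$ belongs to $C$, because $L\le y$. Each such state fails the test and is removed. Thus $\max(W-y)$ strictly decreases while it is positive, and it never increases.

If $W(s)>y(s)$, then $W(s)-h\le y(s)<W(s)$, where $W(s)$ is a multiple of $h$. So a positive difference $W(s)-y(s)$ is determined by $y(s)$. At most $M$ positive differences can therefore occur during the loop. After $M$ repetitions we have $L+h\mathbf 1_C\le y$, and the induction hypothesis applies to the final call. ∎

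**Proof of Corollary 1.** Let $V^+(s)$ and $V^-(s)$ be the maximum and minimum of $V^*$ on the hidden block of $s$. Since $1+\gamma H=H$,
$$F(V^+-\epsilon H)\ge V^*-\gamma\epsilon H\ge V^+-\epsilon H.$$
Thus $V^+-\epsilon H$ is a lower certificate. Symmetrically, $V^-+\epsilon H$ is an upper certificate. Both take at most $M$ values, so Theorem 2 gives $\|\hat V-V^*\|_\infty\le\xi$. It follows that $\|Q_{\hat V}-Q^*\|_\infty\le\gamma\xi$.

To aggregate, scan the states in any order, using the estimate $\hat V(s)$ in part 1 and $Q_{\hat V}(s,\cdot)$ in part 2. Assign a state to an earlier center whose estimate is within $\epsilon+2\xi$ of its own in the maximum norm. If there is none, make it a new center. Distinct centers lie in distinct hidden blocks, so there are at most $M$ centers. For two states with the same center, the true quantities differ by at most $2(\epsilon+2\xi)+2\xi\le8\xi$.

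Finally, let $\hat{\boldsymbol\pi}(s)$ be an equilibrium of the matrix game $Q_{\hat V}(s,\cdot)$. For every $s$ and $a_2$,
$$\sum_{a_1}\hat\pi_1(a_1|s)Q^*(s,a_1,a_2)\ge\mathrm{val}\,Q_{\hat V}(s,\cdot)-\gamma\xi\ge V^*(s)-2\gamma\xi.$$
Summing these losses along the play with discounting gives $V^{\hat\pi_1,\pi_2}\ge V^*-2\gamma H\xi$ for every $\pi_2$. The symmetric bound for player 2 completes the proof. ∎

## 6 Extensions

An abstraction consists of an aggregation function and an abstract game. Either part might be transferred from a related task, in the spirit of Jong and Stone (2005). For exact abstractions, either part removes the exponential cost in Theorem 1.

We first suppose that the aggregation is known. Chen, Li, and Yannakakis (2024) prove the following result. For any $\ell_\infty$-contraction $f$ of $[0,1]^k$, a point $v$ with $\|f(v)-v\|_\infty\le\delta$ can be found with $O(k^2\log(1/\delta))$ evaluations of $f$.

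**Proposition 1.** *If an exact aggregation $\phi$ with $M$ blocks is given, then $O(M^3B)$ backups determine $V^*$ to within $\eta$.*

*Proof.* Choose a state $s_j$ in each block $j$, and let $f(v)_j=F(Hv\circ\phi)(s_j)/H$. This map is a $\gamma$-contraction of $[0,1]^M$, and its fixed point $v^*$ satisfies $Hv^*\circ\phi=V^*$. Each evaluation costs $M$ backups. The quoted result with $\delta=\eta/H^2$ gives $H\|v-v^*\|_\infty\le H^2\delta=\eta$. ∎

Next suppose that only the abstract game is known. For an exact abstraction, its values are the values taken by $V^*$ (Ishibashi, Abe, and Iwasaki 2025, Lemma 2 with $\epsilon=0$).

**Proposition 2.** *If a set $\Gamma$ of $M$ numbers containing all values of $V^*$ is given, then $\binom M2$ sweeps determine $V^*$ exactly.*

*Proof.* Start from $V_0=\max\Gamma$. Let $V_{t+1}(s)$ be the largest element of $\Gamma$ that is at most $FV_t(s)$. By induction, $V_t\ge V^*$, so this element exists. The error $d_t=\max(V_t-V^*)$ is a difference of two elements of $\Gamma$, and (1) gives $d_{t+1}\le\gamma d_t$. It thus strictly decreases until it vanishes, and there are at most $\binom M2$ positive differences. ∎

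## 7 Conclusion

This paper bounds the number of Bellman backups needed to discover a state abstraction of a TZMG. For exact abstractions and constant accuracy, the worst-case cost per state lies between $\Omega(\min\{H,2^{M/60}\})$ and $(O(\log H))^M$. The dependence on $M$ becomes polynomial when either the aggregation or the abstract game is supplied.

We have not closed the factor $\log\log H$ between the two exponents. It also remains open whether small action sets, or direct access to the transitions, permit a cost per state that is polynomial in $M$ and $\log H$.

## Appendix A: Proof of Lemma 1

**A matrix game for each state.** The $r$-th largest of finitely many numbers is the maximum, over all choices of $r$ of them, of their minimum. Hence $GV(s)$ is built by finitely many maxima and minima from terms $c+\gamma V(s')$. Subexpressions equal to $-\infty$ do not depend on $V$ and can be eliminated. Since $x\in[-3n,2n]^{\mathcal S}$ and $u\le2n$, all constants satisfy $|c|\le5n$.

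Read this expression as a game tree in which player 1 moves at maxima and player 2 moves at minima. Let $I_s$ and $J_s$ be their sets of pure strategies, taken to be disjoint for different $s$. A pair $(i,j)\in I_s\times J_s$ reaches a term
$$c_s(i,j)+\gamma V(f_s(i,j)).\tag{8}$$
By backward induction, for every $V$ the matrix (8) has a pure saddle point with value $GV(s)$.

Define $E_s(i,j)=c_s(i,j)+\gamma x(f_s(i,j))-x(s)$, so that $|E_s|\le10n$. Since $Gx=x$, the matrix $E_s$ has a saddle point $(i_s,j_s)$ with value zero. That is,
$$E_s(i,j_s)\le0\le E_s(i_s,j)\qquad(i\in I_s,\ j\in J_s).\tag{9}$$

**Common action sets.** Let $\mathcal A_1=\bigcup_sI_s$ and $\mathcal A_2=\bigcup_sJ_s$. For $i\in I_s$ and $j\in J_{s'}$, put
$$E(i,j)=\begin{cases}E_s(i,j)&s=s',\\E_s(i,j_s)+E_{s'}(i_{s'},j)&s\ne s'.\end{cases}$$
By (9), we have $|E|\le10n$.

At state $s$, the next state $f(s,i,j)$ is obtained as follows. Replace $i$ by $i_s$ if $i\notin I_s$, replace $j$ by $j_s$ if $j\notin J_s$, and apply $f_s$. The unnormalized reward is
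$$R'(s,i,j)=x(s)+E(i,j)-\gamma x(f(s,i,j))\in[-15n,15n].$$

Consider the matrix $R'(s,i,j)+\gamma V(f(s,i,j))$. On $I_s\times J_s$, it equals (8). Against rows in $I_s$, a column outside $J_s$ equals column $j_s$ plus a nonnegative constant, by (9). Against columns in $J_s$, a row outside $I_s$ equals row $i_s$ plus a nonpositive constant. A saddle point of (8) is therefore a saddle point of the whole matrix, whose value is $GV(s)$.

**Normalization.** Set $R=1/2+R'/(30n)\in[0,1]$. The Bellman operator is then $FV=1/2+G(30nV)/(30n)$. Since $G(x+c)=x+\gamma c$ and $1+\gamma H=H$, its fixed point is $V^*=H/2+x/(30n)$. Substituting this into the definition of $Q^*$ gives
$$Q^*(s,\boldsymbol a)=V^*(s)+\frac{E(\boldsymbol a)}{30n}.\qquad∎$$
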